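# A short proof of the HUNTRESS reconstruction theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Kızılkale et al. on HUNTRESS, a method for inferring tumor progression trees from single-cell genotype matrices. The theorem assumes infinite sites, no false positives, and that each mutation's observed column is larger than, and overlaps, the columns of its children. It states that the output is conflict-free, keeps different lineages apart, and preserves or merges each ancestor-descendant pair. For mutation trees we compute the output exactly: each column is replaced by the union of the observed columns in its true subtree. One short induction proves this formula, and all three conclusions follow from it. We also extend the three conclusions to trees with several mutations per node.

## 1 Introduction

Under the infinite sites assumption, the mutational history of a tumor is a rooted tree, which methods such as SCITE [1] infer from single-cell sequencing data. For error-free data, the tree can be read from the genotype matrix [2]. For noisy data, exact methods use branch and bound [3, 4]. HUNTRESS [5] instead runs in polynomial time. Its main guarantee, Theorem 1 of [5], concerns the greedy routine that it uses when there are no false positives.

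The only proof of this theorem that we know is the original one, which follows pairs of mutations through the recursion. It first shows that a parent is selected before its child. For two mutations on different lineages, it then locates the moment at which their most recent common ancestor is processed, and argues that the two are separated at some later call. If they have no common ancestor, it adds an artificial mutation and compares the two executions.

In this work we replace these arguments by one observation: *the algorithm takes the true tree apart from the top.* Every connected component that it forms is a full subtree, and the column that it selects is the root of that subtree. The proof (Section 5.2) is two short paragraphs and uses no outside result.

The algorithm, the hypothesis and the three conclusions are due to [5], whose proof already uses each part of the hypothesis for the same purpose as ours. Recursing on connected components is an older idea. It underlies the BUILD algorithm [6] and the algorithm of Pe'er et al. for incomplete directed perfect phylogeny [7, 8]. Repeatedly deleting one vertex from each component also defines the elimination forests of sparse matrix theory [9]. In that language, we show that the elimination forest built by the algorithm is the true tree without its mutation-free root. Our contribution is this identification and the proof that it gives.

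## 2 Results

Let $I_j$ and $Y_j$ be the sets of cells that have mutation $j$ in the input and in the output, respectively. Let $D(i)$ consist of mutation $i$ and its descendants in the true mutation tree. Under the hypothesis of [5] (Assumption 1 below), we prove that

$$Y_i=\bigcup_{j\in D(i)} I_j \qquad\text{for every mutation } i. \tag{1}$$

Nested subtrees give nested unions, and disjoint subtrees give disjoint unions because there are no false positives. These two facts are the theorem of [5].

The formula also explains why merging has to be allowed. Take the chain $1\to2\to3$ with

$$I_1=\{c_1,c_2,c_3,c_4\},\qquad I_2=\{c_2,c_3,c_4\},\qquad I_3=\{c_1,c_2\}.$$

Assumption 1 holds, and (1) gives $Y_1=Y_2$. No merging occurs if every mutation is observed in some cell from its own node.

Two further results complete the picture, and the proof of (1) needs neither. First, suppose that cells are sampled independently, every mutated population has positive frequency, and the only errors are independent false negatives at a rate below 1. Then the true mutation tree is recovered exactly, except with probability exponentially small in the number of cells (Lemma 1 and Corollary 1). Second, the three conclusions of the theorem still hold under Assumption 1 when a node may carry several mutations (Proposition 1).

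## 3 Discussion

Formula (1) shows that, under Assumption 1, the routine assigns each cell to the deepest mutation observed in it. The output therefore does not depend on the order in which components are processed.

The absence of false positives is essential to our argument, since one false entry can connect two lineages. Like [5], we prove no guarantee for the version of HUNTRESS that handles false positives and missing entries.

## 4 Methods

We first fix the model and notation. We then describe the algorithm and state the results, whose proofs are in Section 5.2.

### 4.1 Mutation trees and genotype matrices

As in [5], the ground truth is a *mutation tree* $T$. Its root is mutation-free, and its other nodes are identified with the mutations $1,\dots,m$. The root may have any number of children. We use *parent*, *child*, *ancestor* and *descendant* only for pairs of distinct mutations. Two distinct mutations are on *different lineages* if neither is an ancestor of the other.

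Each of $n$ cells is attached to a node and carries the mutations on the path from the root to that node. This defines the true $n\times m$ binary matrix $G$. The observed matrix is $I$. As in [5], we list only mutations observed in at least one cell, so $I$ has no zero column.

### 4.2 Notation

We identify a column with the set of cells in which it equals 1. For a set $E$ of mutations, write $I(E)=\bigcup_{j\in E}I_j$. The *overlap graph* on $E$ joins two mutations $i,j\in E$ when $I_i\cap I_j\neq\emptyset$. The *clade* $D(i)$ consists of $i$ and its descendants, so $G_i$ is the set of cells attached in $D(i)$.

A matrix $Y$ is *conflict-free* if any two of its columns are nested or disjoint. If its columns are nonempty, it implies a tree in the usual way [2]. In that tree, $i$ is an ancestor of $j$ when $Y_i\supsetneq Y_j$, the two are merged when $Y_i=Y_j$, and they are on different lineages when $Y_i\cap Y_j=\emptyset$.

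### 4.3 The greedy method and its guarantee

Given a set $E$ of mutations, the algorithm picks a connected component $U$ of the overlap graph on $E$. It chooses a *pivot* $p\in U$ with the largest column and sets $Y_p=I(U)$. It then recurses on $U\setminus\{p\}$ and on $E\setminus U$. The first call receives all mutations, so each mutation is the pivot exactly once, and $Y_p\supseteq I_p\ne\emptyset$. Pseudocode is given in Section 5.1.

The following is Assumption 1 of [5].

**Assumption 1.**

- (a) There are no false positives: $I_i\subseteq G_i$ for every $i$.
- (b) If $i$ is the parent of $j$, then $|I_i|>|I_j|$.
- (c) If $i$ is the parent of $j$, then $I_i\cap I_j\neq\emptyset$.

Lemma 2 of [5] says that this assumption is likely to hold when many cells are sampled and false negatives are rare. For completeness, we prove a version for every false negative rate below 1.

**Lemma 1.** *Let the cells be attached to $T$ independently, by a common distribution that gives each non-root node probability at least $\varphi>0$. Obtain $I$ by changing each 1 of $G$ to 0 independently with probability $\beta<1$. Put*

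$$\kappa=\frac{(1-\beta)^2\varphi^2}{2\varphi+4\beta}.$$

*With probability at least $1-3me^{-\kappa n}$, Assumption 1 holds and every mutation is observed in a cell attached to its own node.*

In the range $\beta<\varphi/(2e)$ considered in [5], we have $\beta<\varphi/5\le 1/5$, and hence $\kappa>\varphi/5$. The proof in [5] obtains the better rate $\varphi\ln 2$ by taking every population to contribute at least $\varphi n$ cells. Our bound also accounts for the randomness of those counts.

**Theorem 1.** *Let $T$ be a mutation tree and let $I$ satisfy Assumption 1. For every choice of components, the algorithm returns $Y_i=I(D(i))$ for all $i$. Consequently:*

1. *If $i$ is an ancestor of $j$ in $T$, then $Y_i\supseteq Y_j$. The pair keeps its order or is merged, and is never reversed.*
2. *If $i$ and $j$ are on different lineages in $T$, then $Y_i\cap Y_j=\emptyset$. The pair stays on different lineages.*
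3. *$Y$ is conflict-free.*

Conclusions 1–3 are Theorem 1 of [5].

**Corollary 1.** *In the setting of Lemma 1, the tree implied by $Y$ is exactly $T$ with probability at least $1-3me^{-\kappa n}$.*

### 4.4 A generalization to several mutations per node

The model of [5] has one mutation per node, but that paper also discusses trees whose nodes carry several. In a *clonal tree*, the root is mutation-free, every other node carries a nonempty set of mutations, and each mutation labels exactly one node. The words parent, ancestor and different lineages now refer to the nodes of the two mutations. Assumption 1 then places no condition directly on two mutations of the same node.

**Proposition 1.** *If $T$ is a clonal tree and $I$ satisfies Assumption 1, then conclusions 1–3 of Theorem 1 hold, however components are chosen and ties are broken.*

## 5 Supplementary Materials

### 5.1 Pseudocode of the greedy method

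```
function RECONSTRUCT(E)
    if E is empty then return
    U   ← any connected component of the overlap graph on E
    p   ← any element of U that maximizes |I_p|
    Y_p ← I(U)
    RECONSTRUCT(U \ {p})
    RECONSTRUCT(E \ U)
```

This is Supplementary Algorithm 2 of [5] in set notation. There, a loop enlarges $U$ while some other column meets $I(U)$, which produces a connected component. The pivot minimizes the number of flips needed to turn its column into $I(U)$. That number is $|I(U)|-|I_p|$, so the pivot maximizes $|I_p|$. A single remaining column is returned unchanged in both versions.

### 5.2 Supplementary Proofs

**Lemma 1 (restated).** *In the sampling model, with probability at least $1-3me^{-\kappa n}$, Assumption 1 holds and every mutation is observed in a cell of its own node.*

*Proof.* Part (a) always holds. A given cell is attached to $i$ and shows $i$ with probability at least $\varphi(1-\beta)\ge\kappa$. It shows both members of a given parent-child pair with probability at least $\varphi(1-\beta)^2\ge\kappa$. So each requirement of either kind fails in all $n$ cells with probability at most $e^{-\kappa n}$.

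For (b), let $i$ be the parent of $j$. Let $x\ge\varphi$ be the probability that a cell carries $i$ but not $j$, and let $y\le1$ be the probability that it carries both. The difference $|I_i|-|I_j|$ is a sum of $n$ independent copies of a variable $X\in\{-1,0,1\}$, with

$$q=P(X=-1)=y\beta(1-\beta),\qquad s=P(X=1)=q+x(1-\beta).$$

We use Chernoff's method [10]. For $0<t\le1$, Markov's inequality gives $P(|I_i|\le|I_j|)\le(\mathbb E\,t^X)^n$. Take $t=\sqrt{q/s}$, or let $t\to0$ if $q=0$. The bound becomes $\big(1-(\sqrt s-\sqrt q)^2\big)^n$. This is at most $e^{-\kappa n}$, because

$$(\sqrt s-\sqrt q)^2\ \ge\ \frac{(s-q)^2}{2(s+q)}\ =\ \frac{(1-\beta)x^2}{2x+4y\beta}\ \ge\ \frac{(1-\beta)\varphi^2}{2\varphi+4\beta}\ \ge\ \kappa .$$

There are fewer than $m$ parent-child pairs, so a union bound over at most $3m$ events completes the proof. □

**Theorem 1 (restated).** *For a mutation tree and an input satisfying Assumption 1, the output is $Y_i=I(D(i))$, and conclusions 1–3 hold.*

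*Proof.* By (a), every cell in $I(D(i))$ is attached in $D(i)$. Hence disjoint clades have disjoint sets $I(D(\cdot))$. Conclusions 1–3 now follow from the formula: the clade of an ancestor contains that of its descendant, the clades of mutations on different lineages are disjoint, and every pair is of one of these two kinds.

To prove the formula, we show by induction that every call receives a disjoint union of clades. The first call receives the clades of the root's children. Suppose that a call receives a nonempty disjoint union of clades. Each clade is connected in the overlap graph by (c), and no edge joins two of them by the previous paragraph. So the component $U$ is one of these clades, say $D(r)$. By (b), its pivot is $r$, and therefore $Y_r=I(D(r))$. One recursive call receives the clades of the children of $r$, and the other receives the remaining clades. This completes the induction, and the formula holds because every mutation is a pivot. □

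**Corollary 1 (restated).** *In the sampling model, $Y$ implies exactly $T$ with probability at least $1-3me^{-\kappa n}$.*

*Proof.* Suppose that the event of Lemma 1 occurs, and let $i$ be an ancestor of $j$. Some cell attached to $i$ shows $i$. That cell lies in $Y_i$, but not in $Y_j=I(D(j))\subseteq G_j$. So every inclusion in conclusion 1 is strict. Together with conclusion 2, this shows that $Y$ implies exactly the ancestor relation of $T$. □

**Proposition 1 (restated).** *Under Assumption 1, conclusions 1–3 hold for clonal trees.*

*Proof.* This proof is independent of Theorem 1. Its treatment of parents and children follows [5].

Every output assigned within a call on $E$ is a subset of $I(E)$. Given two mutations, consider the deepest call that receives both. If one lies in $U$ and the other in $E\setminus U$, their outputs lie in the disjoint sets $I(U)$ and $I(E\setminus U)$. Otherwise one is the pivot, and its output $I(U)$ contains the output of the other. This proves conclusion 3. A parent and its child fall in the second case by (c), and the pivot is the parent by (b). Chaining these inclusions proves conclusion 1.

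For conclusion 2, it suffices to show that $Y_p\subseteq G_p$ for every $p$, since different lineages have disjoint true columns. Let $U$ be the component in which $p$ is the pivot. By (b), $U$ contains no ancestor of $p$. So by (a), each observed column of $U$ either lies inside $G_p$ or is disjoint from it. No edge joins columns of the two kinds, $U$ is connected, and $I_p$ is of the first kind. Hence $Y_p=I(U)\subseteq G_p$. □
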